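# Resource Allocation Game on Social Networks with Noisy Endowments: Locality of Pairwise Stable Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people divide limited time among their contacts, a change by one person can displace meetings throughout the network. We study how far such changes travel at the pairwise stable outcomes of the resource allocation game of Lee, Livanos, Mehta and Sundaram. The graph is arbitrary. So are the asymmetric, strictly concave utilities, provided that each player's total useful time is bounded. Only the endowments are random. Their density on the nonnegative orthant has a Lipschitz logarithm, as with Laplace noise of any fixed scale around worst-case values.

We prove that the stable outcome is then local. Whatever one player does, even after seeing all endowments, the expected total change is bounded by a constant and decays exponentially with distance. The constants depend only on the noise level. Consequently, an adversary who alters endowments by an average of $\varepsilon$ per player moves the outcome by $O(\sqrt\varepsilon)$ per player in expectation. Also, a simple dynamics of non-binding requests comes within expected distance $\varepsilon$ per player of the outcome in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds, in any update order. Finally, for independent endowments and Lipschitz utilities, and under a non-degeneracy condition, social welfare obeys a central limit theorem on every bounded-degree graph. None of these results assumes that interactions are weak.

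## 1 Introduction

A relationship takes time from both of its members, so relationships compete with one another. Lee et al. (2018) model this competition as a *resource allocation game*. Each player divides an endowment of time among her neighbors, and two neighbors meet for the smaller of the two amounts they propose. Lee et al. ask whether the network settles, how sensitive it is to one person, and what welfare results. They prove that sequential best responses converge when time comes in discrete units, and their simulations show a unimodal distribution of welfare. They leave sensitivity open.

Nash equilibrium says little about sensitivity, because every feasible schedule is a Nash equilibrium once proposals are matched. We therefore use the standard refinement, *pairwise stability*: no two neighbors both want to meet for longer. Our question is the following.

> *How far does one person's change of behavior travel through a network of time-constrained people?*

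Suppose that a researcher goes on leave. Her collaborator offers the freed hours to a colleague. The colleague accepts and cancels on a student, who then looks elsewhere. In the worst case this chain never ends. On a path where everyone has time for exactly one full relationship and prefers her left neighbor, the departure of the first player changes every link. We show that noise in the endowments removes this behavior on every network.

### 1.1 Our Technical Contributions

Each link has a cap beyond which further time is useless, and the caps at each player sum to at most one. Below the caps, utilities are increasing and strictly concave, and otherwise arbitrary. Endowments are *$\lambda$-smooth*: the logarithm of their joint density on the nonnegative orthant is $\lambda$-Lipschitz in $\ell_1$. For example, an adversary may choose all endowments, after which each receives Laplace noise of scale $1/\lambda$, conditioned to leave it nonnegative. All statements below are made in this setting.

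**Theorem (Informal).** *The stable allocation is almost surely unique. If a fixed player behaves arbitrarily, the expected total change is at most a constant, and the part at distance at least $r$ from her is exponentially small in $r$. The constants depend only on $\lambda$.*

The graph need not be bipartite or sparse, and endowments may be correlated. The constants are $e^{O(\lambda)}$. Exponential dependence on $\lambda$ is necessary, and noise of small bounded support does not suffice (Example 16).

A player with a very large endowment absorbs any disturbance that reaches her. This alone proves nothing. Such players may be too rare to disconnect the graph, and the route of a disturbance depends on where they are. The key step is a change of variables showing that, *given the equilibrium requests of everyone else*, each player still has a fixed chance of being such an absorber.

**Theorem (Informal).** *In expectation, all allocations that are stable for endowments within $\varepsilon n$ of the true ones lie within $O(\sqrt\varepsilon\,n)$ of the stable allocation. A dynamics in which players re-offer most of their refused time, through non-binding requests, comes within expected distance $\varepsilon n$ of it in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds.*

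Distances are in $\ell_1$ and $\lambda$ is fixed. The exponent $1/2$ is optimal (Example 17). The dynamics may be sequential, simultaneous, or any mixture of the two.

**Theorem (Informal).** *With independent endowments, Lipschitz utilities, bounded degrees and a non-degeneracy condition, the welfare of the stable allocation has variance $\Theta(n)$ and is asymptotically normal, at a polynomial rate.*

This includes expanders, where neighborhoods can grow much faster than influence decays.

### 1.2 Related Work

The closest work is that of Lee et al. (2018) and of Anshelevich and Hoefer (2012). The latter prove existence, convergence and a price of anarchy of two for pairwise equilibria when both ends of a link receive the same concave reward. With ordinal preferences, our model is the stable allocation problem of Baïou and Balinski (2002), who proved generic uniqueness on bipartite graphs. Alkan and Gale (2003) allow general choice functions, and Biró and Fleiner (2010) treat general graphs. Sandholtz and Tai (2026) relate continuity of stable allocations to uniqueness. Existence and uniqueness are thus background here. Our contribution is the quantitative locality.

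Rejection chains have mainly been controlled through *random preferences* in two-sided markets (Immorlica and Mahdian, 2005; Kojima and Pathak, 2009). Aguiar and Hong (2026) study boundary independence in locally tree-like random markets. Even with random preferences, one agent can change the whole outcome (Ashlagi et al., 2017). We keep the graph and the preferences adversarial, in the spirit of smoothed analysis (Spielman and Teng, 2004).

For worst-case bipartite instances, fast distributed algorithms find matchings with few blocking pairs (Floréen et al., 2010; Ostrovsky and Rosenbaum, 2015; Chang and Chatterjee, 2026). Such matchings can be far from every stable one, as the path above shows. Our bounds concern the distance to the stable outcome itself.

Leung and Moon (2026) prove a central limit theorem for a different class of network formation models. Their primitive conditions restrict interactions to a subcritical regime. Lam and Sen (2025) and Jing et al. (2026) prove correlation decay and normal approximation for maximum weight matchings with random weights on certain sparse graphs.

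Several of our tools are borrowed. The $\ell_1$-nonexpansiveness of stable matching goes back to Subramanian (1994) and Feder (1995). Lemma 5 is a form of the matrix-forest theorem (Chaiken, 1982). Lemma 6 is a finite energy property as used in percolation (Burton and Keane, 1989), and Lemma 9 adapts the averaging argument of Wegner (1981).

Section 2 sets up the model, and Section 3 proves locality. Section 4 treats robustness, convergence, welfare and tightness. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Game Model

The $n$ players are the vertices of a simple graph $G=(V,E)$, and $\mathcal N_i$ is the set of neighbors of $i$. Link $ij$ has a cap $c_{ij}=c_{ji}>0$, and

$$D_i:=\sum_{j\in\mathcal N_i}c_{ij}\le 1 .$$

Player $i$ gets utility $U_{ij}(x_{ij})$ from spending time $x_{ij}$ with $j$. This function includes her preference weight. It is continuous, increasing and strictly concave on $[0,c_{ij}]$, constant afterwards, and zero at zero. The functions $U_{ij}$ and $U_{ji}$ are unrelated. If a player's marginal utilities on different links have disjoint ranges, she simply *ranks* her neighbors.

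Given endowments $\beta\ge0$, an *allocation* is a vector $x\in\prod_e[0,c_e]$ with $\sum_jx_{ij}\le\beta_i$ for all $i$. The unused part of $\beta_i$ is the *slack* of $i$. The social welfare is $SW(x)=\sum_i\sum_jU_{ij}(x_{ij})$. We write $\|\cdot\|$ for the $\ell_1$ norm and $d$ for graph distance. The distance to a link is the distance to its nearer endpoint.

**Definition 1 (Stability).** Player $i$ *wants more* of link $ij$ if she can strictly gain by raising $x_{ij}$ within its cap, using her slack or shortening her other links. A link *blocks* if both endpoints want more of it. An allocation is *stable* if no link blocks.

By concavity, $x$ is stable exactly when the matched proposals $f_{ij}=f_{ji}=x_{ij}$ admit no profitable deviation by one or two players.

**Definition 2 (Smooth Endowments).** Let $\lambda\ge1$. A random $\beta$ is *$\lambda$-smooth* if it has a positive density $\rho$ on $[0,\infty)^V$ with

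$$\rho(\beta')\le e^{\lambda\|\beta'-\beta\|}\rho(\beta)\qquad\text{for all }\beta,\beta'\ge0 .$$

We set $\rho=0$ outside the orthant, and write $K=\lambda e^{3\lambda}$ and $q=1/(1+6K)$.

Marginals of a $\lambda$-smooth vector are $\lambda$-smooth. From now on $\beta$ is $\lambda$-smooth.

### 2.2 Requests and Stable Allocations

For $t\in[0,D_i]$, let $(g_{ij}(t))_j$ be the way $i$ would best divide $t$ units of time if nobody refused her. Put $g_{ij}(t)=0$ for $t<0$ and $g_{ij}(t)=c_{ij}$ for $t>D_i$. Let $g_{i0}(t)=t-\sum_{j\in\mathcal N_i}g_{ij}(t)$. The functions $g_{ij}$, for $j\in\mathcal N_i\cup\{0\}$, are nondecreasing (Appendix A.1) and sum to $t$. Hence each is 1-Lipschitz.

A vector $\theta\in\mathbb R^V$ of total *requests* determines the agreed times and the refused times

$$x_{ij}(\theta)=\min\{g_{ij}(\theta_i),g_{ji}(\theta_j)\},\qquad y_{ij}(\theta_i,\theta_j)=\big(g_{ij}(\theta_i)-g_{ji}(\theta_j)\big)^+ .$$

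Define the total refused time and the *load* of $i$ by

$$T_i(\theta)=\sum_jy_{ij}\in[0,1],\qquad L_i(\theta)=\theta_i-T_i(\theta)=g_{i0}(\theta_i)+\sum_jx_{ij}(\theta).$$

Let $[\theta]_i$ be $\theta_i$ clipped to $[0,D_i]$.

**Lemma 3.** *An allocation is stable for $\beta$ if and only if it equals $x(\theta)$ for some $\theta$ with $L(\theta)=\beta$.*

In words, each player requests her endowment plus whatever she is refused. We will often *pin* the requests of a set $P$ at values $a$ and let the others adjust to endowments $b$. This means solving

$$\theta_P=a,\qquad L_{V\setminus P}(\theta)=b. \tag{1}$$

**Lemma 4.**

*(i) We have $\|x(\theta)-x(\theta')\|\le\|[\theta]-[\theta']\|$ and $\|T(\theta)-T(\theta')\|\le\|\theta-\theta'\|$. If $\sigma_i\in[-1,1]$ and $\sigma_i(\theta_i-\theta_i')=|\theta_i-\theta'_i|$ for all $i$, then*

$$\sum_i\sigma_i\big(L_i(\theta)-L_i(\theta')\big)\ge0. \tag{2}$$

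*(ii) System (1) always has a solution. For each $a$, the solution is unique for almost every $b$. The loads $H_P(a,b):=L_P(\theta)$ are the same for all solutions and are 1-Lipschitz in $b$. For $v\in P$, the load of $v$ is nondecreasing in $a_v$.*

Taking $P=\emptyset$ shows that the equilibrium requests $\theta^*$ and the stable allocation $x^*=x(\theta^*)$ are almost surely unique. We abbreviate $H_{\{v\}}$ to $h_v$.

### 2.3 Optimistic Dynamics

Fix $\gamma\in(0,1]$ and start from any $\theta$ with $\beta_i\le\theta_i\le\beta_i+1$. In each step an arbitrary set of players moves, and each mover sets

$$\theta_i\leftarrow\beta_i+(1-\gamma)\,T_i(\theta).$$

Thus she re-offers a fraction $1-\gamma$ of the time she was refused. A *round* is a stretch of steps in which everyone moves at least once. Unlike the proposals of Lee et al., requests are non-binding and may exceed the endowment.

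## 3 Sensitivity Analysis and Results

We first show that absorbing players cannot be avoided. We then bound all responses to a disturbance by one conserved flow. The missing proofs are in Appendix B.

### 3.1 Rich Players

Call $v$ *rich* if $\beta_v\ge2$. A rich player requests every cap in full, so she passes no disturbance on.

For $j\in\mathcal N_i$ let

$$m_{ij}(\theta)=g_{ij}'(\theta_i)\,\mathbf 1[g_{ij}(\theta_i)<g_{ji}(\theta_j)],$$

and let $m_{i0}=g'_{i0}(\theta_i)$. These are defined almost everywhere. They are nonnegative, $\sum_jm_{ij}\le1$, and $m_{ij}$ is nondecreasing in $\theta_j$. The Jacobian $M$ of $L$ has entries

$$M_{ii}=\sum_{j\in\mathcal N_i\cup\{0\}}m_{ij},\qquad M_{ji}=m_{ij}.$$

Let $Z_A$ be its principal minor on $A\subseteq V$, with $Z_\emptyset=1$. For a simple path $Q=(v_0,\dots,v_k)$, put $m(Q)=\prod_{l<k}m_{v_lv_{l+1}}$ and $\mathrm{end}(Q)=v_k$. Paths with $k=0$ are allowed.

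**Lemma 5.** *Almost everywhere:*

*(i) $Z_A\ge0$, and $Z_A$ is nondecreasing in $\theta_v$ for $v\notin A$;*

*(ii) $Z_V\le2Z_{V-v}$ for every $v$;*

*(iii) for $j\in A$, we have $\sum_Q\mathbf 1[\theta_{\mathrm{end}(Q)}>1]\,m(Q)\,Z_{A\setminus Q}\le Z_A$, where $Q$ ranges over simple paths in $A$ that start at $j$.*

Fix $v$. Let $\xi^t(b)\in\mathbb R^{V-v}$ be the requests of the others when $v$ is pinned at $t$ and their endowments are $b$. Let $\bar\rho(b)=\sup_{0\le z\le2}\rho(b,z)$, where $z$ is the endowment of $v$.

**Lemma 6.** *For every $t\ge0$ and every Borel $F\ge0$,*

$$\int F(\xi^t(b))\,\bar\rho(b)\,db\le K\,\mathbb E\big[F(\theta^*_{-v});\,v\text{ rich}\big]. \tag{3}$$

*Moreover, $\Pr[v\text{ rich}\mid\theta^*_{-v}]\ge q$.*

The idea is to make $v$ rich while giving each neighbor exactly the extra time that $v$ now grants her. No other request changes. The endowments move by a bounded amount, and by Lemma 5 this operation cannot shrink volume.

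### 3.2 The Envelope of a Disturbance

Fix deterministic tolerances $s\in[0,1]^V$. Given $S\subseteq V$ and base requests $\theta_S$, consider the equations

$$\theta_i^\pm=\theta_i\pm s_i+\sum_{j\in\mathcal N_i\cap S}\big[y_{ij}(\theta_i^\pm,\theta_j^\mp)-y_{ij}(\theta_i,\theta_j)\big],\qquad i\in S. \tag{4}$$

Iterate them from $\theta^+=\theta^-=\theta$. Since $y_{ij}$ is nondecreasing in its first argument and nonincreasing in its second, $\theta^+$ rises and $\theta^-$ falls. Both stay bounded, so they converge to a solution. We call it the *$S$-envelope*. Define

$$\delta^S_{ij}=g_{ij}(\theta_i^+)-g_{ij}(\theta_i^-)\quad(i\in S,\ j\in\mathcal N_i\cup\{0\}),\qquad \Phi^S_v=\sum_{i\in\mathcal N_v\cap S}\delta^S_{iv}\quad(v\notin S).$$

We think of $\delta^S_{i0}$ as the amount absorbed at $i$, and of $\Phi_v^S$ as the flow into $v$. Both depend on the base requests only through $\theta_S$.

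**Lemma 7.**

*(i) Each $\delta^S_{ij}$ is nonnegative and nondecreasing in $S$.*

*(ii) $\sum_{i\in S}\delta^S_{i0}+\sum_{v\notin S}\Phi_v^S=2\sum_{i\in S}s_i$.*

*(iii) If the base is $\theta^*$, $S\subset S'$, and $v\in S'\setminus S$ is rich, then $\delta^{S'}_{v0}\ge2s_v+\Phi^S_v$.*

Let $a_v=\delta^V_{v0}$ with base $\theta^*$. Write $d_s$ for the distance from the support of $s$.

**Lemma 8.** *For all $r\ge0$, $\ \sum_{v:\,d_s(v)\ge r}\mathbb E\,a_v\le2(1-q)^{(r-1)^+}\|s\|$.*

The flow into a player does not depend on her own request. By Lemma 6, each layer therefore absorbs an expected fraction at least $q$ of the flow that reaches it.

### 3.3 Locality

A small flow can still cause a large change, by circulating many times around an even cycle. The next lemma shows that this is rare. Let

$$\Theta(s)=\{\theta:\ |L_i(\theta)-\beta_i|\le s_i\text{ for all }i\},$$

and let $\omega_v$ be the maximum minus the minimum of $[\theta]_v$ over this compact set.

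**Lemma 9.** *For every player $v$, $\ \mathbb E\,\omega_v\le2K\,\mathbb E\,a_v$.*

Let $\mathrm{osc}_e$ be the maximum minus the minimum of $x_e$, over all allocations that are stable for some endowments $\beta'$ with $|\beta'_i-\beta_i|\le s_i$ for all $i$. The choice of $\beta'$ may depend on $\beta$ and on $e$.

**Theorem 10 (Locality).** *For every game as in Section 2.1, every $\lambda$-smooth $\beta$, every fixed $s\in[0,1]^V$ and every $r\ge0$,*

$$\sum_{e:\,d_s(e)\ge r}\mathbb E\,\mathrm{osc}_e\ \le\sum_{v:\,d_s(v)\ge r}\mathbb E\,\omega_v\ \le\ 4K(1-q)^{(r-1)^+}\|s\|.$$

*Proof.* By Lemma 3, $\mathrm{osc}_{ij}$ is at most the sum of the oscillations of $g_{ij}(\theta_i)$ and $g_{ji}(\theta_j)$ over $\Theta(s)$. By monotonicity, the oscillations of $g_{ij}(\theta_i)$ over $j\in\mathcal N_i$ sum to $\omega_i$. This gives the first inequality. Lemmas 8 and 9 give the second. ∎

Now let a fixed set $P$ of players behave arbitrarily. Consider all $x\in\prod_e[0,c_e]$ that respect the endowments outside $P$ and have no blocking link with both ends outside $P$. Let $\mathrm{osc}^P_e$ be the oscillation of $x_e$ over these vectors. It depends only on $\beta_{V\setminus P}$.

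**Corollary 11.** *If $\beta_{V\setminus P}$ is $\lambda$-smooth, then*

$$\sum_e\mathbb E\,\mathrm{osc}^P_e\le(1+4K)|P|,\qquad \sum_{e:\,d(P,e)\ge r}\mathbb E\,\mathrm{osc}^P_e\le4K(1-q)^{r-2}|P|\quad(r\ge2).$$

*Proof.* The restriction of such an $x$ to $G-P$ is stable for the endowments $\beta_i-\sum_{u\in P}x_{iu}$. Apply Theorem 10 to $G-P$ with $s_i=\sum_{u\in P\cap\mathcal N_i}c_{iu}$, so that $\|s\|\le|P|$. The links that touch $P$ have total cap at most $|P|$. ∎

## 4 Properties of the Stable Allocation

The missing proofs of this section are in Appendix C.

### 4.1 Robustness and Convergence

Theorem 10 fixes the location of the disturbance in advance. The next result lets an adversary choose it after seeing $\beta$.

**Theorem 12 (Robustness).** *Let $0<\varepsilon\le1$. Then*

$$\mathbb E\sup_{x'}\|x'-x^*\|\le4\sqrt{K\varepsilon}\;n,$$

*where $x'$ ranges over allocations that are stable for some $\beta'$ with $\|\beta'-\beta\|\le\varepsilon n$.*

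The proof trades a disturbance that is small on average for one that is small at every player.

**Theorem 13 (Convergence).** *Let $0<\varepsilon\le1$ and $\gamma=\varepsilon/(8K)$. The dynamics of Section 2.3 satisfies*

$$\mathbb E\sup\|x(\theta)-x^*\|\le\varepsilon n,$$

*where the supremum is over all starts, all schedules, and all times after $\lceil\frac2\gamma\ln\frac2{\gamma\varepsilon}\rceil$ rounds. As the number of rounds grows, $x(\theta)$ converges to an allocation that respects the endowments.*

### 4.2 The Distribution of Social Welfare

A central limit theorem needs second moments. For a player $u$, let $Y_u^r$ be the supremum of $\sum_{e:\,d(u,e)\ge r}|x_e-x'_e|$, where $x$ and $x'$ are stable for two arbitrary values of $\beta_u$ and the other endowments are unchanged.

**Lemma 14.** *If the endowments are independent and $\lambda$-smooth, then $\mathbb E(Y_u^r)^2\le Ce^{-\alpha r}$ for all $u$ and $r\ge0$, where $C,\alpha>0$ depend only on $\lambda$.*

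We expand one factor of $Y_u^r$ over paths from $u$. Given the requests on a path, the remaining endowments are still smooth, so Corollary 11 bounds the other factor.

**Theorem 15 (Normal Welfare).** *Suppose that:*

- *the endowments are independent and $\lambda$-smooth, and $\Pr[\beta_i\le1]\ge1/2$ for all $i$;*
- *the maximum degree is at most $\Delta$, and every $U_{ij}$ is 1-Lipschitz;*
- *$\sum_i\sum_jU_{ij}(c_{ij})\ge\kappa n$ for some $\kappa>0$.*

*Let $W=SW(x^*)$. There are $C,\alpha>0$, depending only on $\lambda,\Delta,\kappa$, such that $n/C\le\operatorname{Var}W\le Cn$ and*

$$d_{\rm Wass}\Big(\frac{W-\mathbb EW}{\sqrt{\operatorname{Var}W}},\ N(0,1)\Big)\le Cn^{-\alpha}.$$

### 4.3 Tightness

In both examples, endowments have independent densities proportional to $e^{-\lambda|z-1/2|}$ on $[0,\infty)$.

**Example 16.** Attach a player $u$ to the root of a deep binary tree, and give all links cap $1/3$. Each tree player ranks her parent first and treats her two children alike. Suppose a player $v$ and her children have endowments in $[1/3,2/3]$. If $v$ spends $z$ with her parent, then she spends $(\beta_v-z)/2$ with each child.

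Change $\beta_u$ from $0$ to $1/3$. Each of the $2^r$ links at distance $r$ from $u$ changes by $2^{-r}/3$, provided that $2r+1$ particular endowments lie in $[1/3,2/3]$. The expected change at distance $r$ is therefore at least $\frac13(1-e^{-\lambda/6})^{2r+1}$. So both the total effect and the decay length can be $e^{\Omega(\lambda)}$. If the endowments were instead confined to $[1/3,2/3]$, there would be no decay at all.

**Example 17.** Take disjoint 4-cycles with caps $1/2$, in which everyone ranks her successor first. Consider a cycle $1,2,3,4$ with all endowments at least $1/2$, and let $J=\beta_1+\beta_3-\beta_2-\beta_4$.

If $J<0$, an even player has slack, so stability forces $x_{12}=1/2$ or $x_{34}=1/2$. If $J>0$, then likewise $x_{41}=1/2$ or $x_{23}=1/2$. If in addition all endowments are at most $5/8$, this gives $x_{12},x_{34}\le1/8$.

For fixed $\lambda$ and small $\varepsilon$, a cycle has all endowments in $[1/2,5/8]$ and $0<J<\sqrt\varepsilon$ with probability $\Omega(\sqrt\varepsilon)$. Adding $\sqrt\varepsilon$ to $\beta_2$ then moves its allocation by at least $3/8$. The adversary of Theorem 12 can afford this on $\lfloor\sqrt\varepsilon n\rfloor$ cycles. Hence the order $\sqrt\varepsilon\,n$ is attained for large $n$.

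## 5 Conclusion

With smooth endowments and bounded useful time, the stable outcome of the resource allocation game is local on every network, whatever the strictly concave utilities. Robustness, convergence in a number of rounds independent of $n$, and normal welfare on bounded-degree graphs all build on this fact.

The results have two main limits. First, the constants are large when the noise is small, and Example 16 shows that this is unavoidable in the worst case. Second, our randomness lies in the endowments. The unimodal histograms of Lee et al. arise from best responses with random initial proposals and equal endowments, and Theorem 15 does not settle their conjecture about that experiment. It would also be interesting to obtain the rate $n^{-1/2}$ in Theorem 15.

# Appendix

## A Missing Proofs of Section 2

### A.1 Proof of Lemma 3

For $\mu\ge0$, let $z_{ij}(\mu)$ maximize $U_{ij}(z)-\mu z$ on $[0,c_{ij}]$, and let $z_{ij}(\infty)=0$. This function is continuous and nonincreasing on $[0,\infty]$, and $z_{ij}(0)=c_{ij}$. For $t\in[0,D_i]$ we have $g_{ij}(t)=z_{ij}(\mu)$ whenever $\sum_jz_{ij}(\mu)=t$. In particular, $g_{ij}$ is nondecreasing.

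Suppose $L(\theta)=\beta$. Then $\theta\ge0$, and $x=x(\theta)$ is an allocation with slacks $g_{i0}(\theta_i)$. Each link $ij$ has an endpoint, say $i$, with $x_{ij}=g_{ij}(\theta_i)$. If $x_{ij}<c_{ij}$, then $\theta_i<D_i$, so $i$ has no slack. Let $\mu$ correspond to $\theta_i$. Raising $x_{ij}$ gains at most $\mu$ per unit. Shortening another link loses at least $\mu$ per unit, because $x_{ik}\le z_{ik}(\mu)$. So $i$ does not want more of $ij$.

Conversely, let $x$ be stable. If $i$ has slack, put $\mu_i=0$. Otherwise let $\mu_i\in[0,\infty]$ be the largest value with $z_{ik}(\mu_i)\ge x_{ik}$ for all $k$. Let $\theta_i$ be $\sum_kz_{ik}(\mu_i)$ plus the slack of $i$. Then $g_{ik}(\theta_i)=z_{ik}(\mu_i)\ge x_{ik}$, and $g_{i0}(\theta_i)$ is the slack.

If $g_{ij}(\theta_i)>x_{ij}$, then $i$ wants more of $ij$. This is clear when she has slack. Otherwise, for $\mu$ slightly above $\mu_i$, we have $z_{ij}(\mu)>x_{ij}$ and $z_{ik}(\mu)<x_{ik}$ for some $k$. Moving a little time from $k$ to $j$ is then strictly profitable. Stability therefore gives $x=x(\theta)$, and hence $L(\theta)=\beta$. ∎

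### A.2 Proof of Lemma 4

(i) Write $g_{ij},x_{ij},y_{ij}$ for the values at $\theta$, and add hats for the values at $\theta'$. The numbers $y_{ij}$ and $y_{ji}$ are the positive and negative parts of $g_{ij}-g_{ji}$. So both $|x_{ij}-\hat x_{ij}|$ and $|y_{ij}-\hat y_{ij}|+|y_{ji}-\hat y_{ji}|$ are at most $|g_{ij}-\hat g_{ij}|+|g_{ji}-\hat g_{ji}|$. By monotonicity, this last quantity sums over links to $\|[\theta]-[\theta']\|$. The left side of (2) is at least $\|\theta-\theta'\|-\|T(\theta)-T(\theta')\|\ge0$.

(ii) Since $T$ is continuous and bounded, Brouwer's theorem gives a solution. If $\theta_P=\theta'_P$, the signs $\sigma_i$ on $P$ are free, and (2) yields

$$\|L_P(\theta)-L_P(\theta')\|\le\|L_{V\setminus P}(\theta)-L_{V\setminus P}(\theta')\|.$$

So $H_P$ is well defined and 1-Lipschitz in $b$. If only $a_v$ changes, take $\sigma=0$ on $P-v$ in (2) to get monotonicity.

Finally, let $v\notin P$ and fix $b_{-v}$. In any solution, $\theta_v$ is a point at which the nondecreasing function $t\mapsto H_{P+v}((a,t),b_{-v})_v$ equals $b_v$. A monotone function takes only countably many values more than once. Fubini's theorem gives uniqueness for almost every $b$. ∎

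## B Missing Proofs of Section 3

We use the area formula (Evans and Gariepy, 1992, Section 3.3). For Lipschitz $\Lambda:\mathbb R^k\to\mathbb R^k$ and Borel $F\ge0$,

$$\int F(\xi)\,|\det D\Lambda(\xi)|\,d\xi=\int\sum_{\xi\in\Lambda^{-1}(b)}F(\xi)\,db .$$

Together with Lemmas 4(ii) and 5(i), it shows that for fixed $\theta_P=a$ the substitution $b=L_{V\setminus P}(\theta)$ obeys

$$db=Z_{V\setminus P}(\theta)\,d\theta_{V\setminus P}. \tag{5}$$

In particular, $\theta^*$ has density $Z_V(\theta)\rho(L(\theta))$.

### B.1 Proof of Lemma 5

Column $i$ of the submatrix on $A$ is $\sum_jm_{ij}(\mathbf e_i+\mathbf e_j)$, where $j\in\mathcal N_i\cup\{0\}$ and $\mathbf e_j=0$ for $j\notin A$. Expand the determinant by multilinearity. Each term chooses one $\phi(i)\in\mathcal N_i\cup\{0\}$ for every $i\in A$. The determinant with columns $\mathbf e_i+\mathbf e_{\phi(i)}$ is the product of $1-(-1)^k$ over the cycles of $\phi$, where $k$ is the cycle length. Hence

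$$Z_A=\sum_{\phi\text{ with no even cycle}}2^{\#\text{cycles}(\phi)}\prod_{i\in A}m_{i\phi(i)} .$$

Part (i) is immediate. For (ii), extending a map on $V-v$ to $v$ creates at most one cycle, and $\sum_jm_{vj}\le1$.

For (iii), note that $m_{v0}=1$ when $\theta_v>1$. The maps that follow $Q$ and then send its end to $0$ thus contribute exactly $m(Q)Z_{A\setminus Q}$. Different paths from $j$ give disjoint sets of maps. ∎

### B.2 Proof of Lemma 6

By (5), the left side of (3) equals

$$I(t)=\int F(\xi)\,Z_{V-v}(\xi,t)\,\bar\rho\big(L_{-v}(\xi,t)\big)\,d\xi .$$

The integrand does not depend on $t$ for $t\ge1$. Raising $t$ to $2$ does not decrease $Z_{V-v}$. It raises the coordinates of $L_{-v}$ by at most $D_v\le1$ in total. So $I(t)\le e^\lambda I(2)$. Smoothness also gives

$$\bar\rho(b)\le e^{2\lambda}\rho(b,2)\le\lambda e^{2\lambda}\int_2^\infty\rho(b,z)\,dz .$$

If $v$ is rich, then $\theta_v^*\ge2$, so $\theta^*_{-v}=\xi^2(\beta_{-v})$ almost surely. These facts prove (3).

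If $v$ is not rich, then $0\le\theta_v^*\le3$. Using the density of $\theta^*$ and Lemma 5(ii),

$$\mathbb E\big[F(\theta^*_{-v});\,v\text{ not rich}\big]\le2\int_0^3I(t)\,dt\le6K\,\mathbb E\big[F(\theta^*_{-v});\,v\text{ rich}\big].$$

As $F$ is arbitrary, the conditional probability that $v$ is rich is at least $1/(1+6K)$. ∎

### B.3 Proof of Lemma 7

(i) Throughout the iteration, the brackets in (4) are nonnegative for $\theta^+$ and nonpositive for $\theta^-$. By induction, enlarging $S$ widens every iterate.

(ii) Subtract the two equations in (4) and sum over $i\in S$. The left side becomes the sum of all $\delta^S_{ij}$. On the right, group the terms using

$$y_{ij}(\theta_i^+,\theta_j^-)-y_{ji}(\theta_j^-,\theta_i^+)=g_{ij}(\theta_i^+)-g_{ji}(\theta_j^-).$$

The right side becomes $2\sum_{i\in S}s_i$ plus the sum of $\delta^S_{ij}$ over ordered adjacent pairs in $S$. Cancel the common terms.

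(iii) In the $S'$-envelope, $\theta_v^-\ge\theta_v^*-s_v-T_v(\theta^*)=\beta_v-s_v\ge1$. So $v$ requests every cap at both ends of the envelope. Thus $y_{vj}(\theta_v^\pm,\theta_j^\mp)=c_{vj}-g_{jv}(\theta_j^\mp)$, and

$$\delta^{S'}_{v0}=\theta_v^+-\theta_v^-=2s_v+\sum_{j\in\mathcal N_v\cap S'}\delta^{S'}_{jv}\ge2s_v+\Phi_v^S .\qquad∎$$

### B.4 Proof of Lemma 8

Use the base $\theta^*$. Let $S_r=\{v:d_s(v)\le r\}$. By Lemma 7(ii),

$$\Psi_r:=\sum_{v\in S_{r+1}\setminus S_r}\Phi_v^{S_r}=2\|s\|-\sum_{i\in S_r}\delta_{i0}^{S_r},\qquad \sum_{v\in V}a_v=2\|s\| .$$

The second identity settles $r=0$. Together with Lemma 7(i), the two identities give $\sum_{v\notin S_r}a_v\le\Psi_r$. Parts (i) and (iii) of Lemma 7 give

$$\Psi_{r+1}\le\Psi_r-\sum_{v\in S_{r+1}\setminus S_r}\mathbf 1[v\text{ rich}]\,\Phi_v^{S_r}.$$

Each $\Phi_v^{S_r}$ is a function of $\theta^*_{-v}$. So Lemma 6 yields $\mathbb E\Psi_{r+1}\le(1-q)\mathbb E\Psi_r$. Finally, $\Psi_0\le2\|s\|$. ∎

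### B.5 Proof of Lemma 9

Write $\Phi(\xi)$ for $\Phi_v^{V-v}$ with base $\xi$. Fix $t\in(0,D_v)$ and endowments $b$ for the players other than $v$. Let $\xi=\xi^t(b)$.

**Claim.** *If $|b_i'-b_i|\le s_i$ for all $i\ne v$, then $|h_v(t,b')-h_v(t,b)|\le\Phi(\xi)$.*

*Proof.* Let $[\xi^-,\xi^+]$ be the box given by the $(V-v)$-envelope of $\xi$. By (4), the map

$$\zeta\mapsto\Big(\xi_i+b_i'-b_i+\sum_{j\in\mathcal N_i-v}\big[y_{ij}(\zeta_i,\zeta_j)-y_{ij}(\xi_i,\xi_j)\big]\Big)_{i\ne v}$$

sends this box into itself. Let $\zeta$ be a fixed point. Then

$$L_i(\zeta,t)=b_i'-\big[y_{iv}(\zeta_i,t)-y_{iv}(\xi_i,t)\big],$$

where the bracket is zero for $i\notin\mathcal N_v$. Lemma 4(ii) gives

$$|h_v(t,b')-L_v(\zeta,t)|\le\sum_{i\in\mathcal N_v}|y_{iv}(\zeta_i,t)-y_{iv}(\xi_i,t)|.$$

By the definition of the load,

$$|L_v(\zeta,t)-h_v(t,b)|\le\sum_{i\in\mathcal N_v}|x_{iv}(\zeta_i,t)-x_{iv}(\xi_i,t)|.$$

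Both $x_{iv}$ and $y_{iv}$ are nondecreasing in the request of $i$, and their sum is $g_{iv}$. So the two bounds add up to $\sum_i|g_{iv}(\zeta_i)-g_{iv}(\xi_i)|\le\Phi(\xi)$. ∎

Now take $b=\beta_{-v}$. Let $\mathcal A_t$ be the event that some $\theta',\theta''\in\Theta(s)$ satisfy $\theta'_v\le t\le\theta''_v$. Then $\omega_v=\int_0^{D_v}\mathbf 1[\mathcal A_t]\,dt$.

On $\mathcal A_t$ we have $\beta_v\le\theta'_v+s_v\le2$. Monotonicity of $h_v$ gives

$$h_v\big(t,L_{-v}(\theta'')\big)\le\beta_v+s_v,\qquad h_v\big(t,L_{-v}(\theta')\big)\ge\beta_v-s_v .$$

By the claim, $|\beta_v-h_v(t,b)|\le s_v+\Phi(\xi^t(b))$. Integrate first over $\beta_v$, and then apply (3) and Lemma 7(iii):

$$\Pr[\mathcal A_t]\le2\int\big(s_v+\Phi(\xi^t(b))\big)\bar\rho(b)\,db\le2K\,\mathbb E\big[s_v+\Phi(\theta^*_{-v});\,v\text{ rich}\big]\le2K\,\mathbb E\,a_v .$$

Integrating over $t$ completes the proof, since $D_v\le1$. ∎

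## C Missing Proofs of Section 4

### C.1 Proof of Theorem 12

Let $x'=x(\theta')$ with $L(\theta')=\beta'$, and let $\gamma\in(0,1]$. Brouwer's theorem gives $\theta$ with

$$L(\theta)=\beta-\gamma\big([\theta]-[\theta']\big).$$

Then $\theta\in\Theta(\gamma\mathbf 1)$. Applying (2) to $\theta$ and $\theta'$ gives $\gamma\|[\theta]-[\theta']\|\le\|\beta-\beta'\|\le\varepsilon n$. Therefore

$$\|x'-x^*\|\le\frac{\varepsilon n}{\gamma}+\sum_v\omega_v,$$

where $\omega_v$ is computed with $s=\gamma\mathbf 1$. The right side does not depend on $x'$. By Theorem 10, its expectation is at most $(\varepsilon/\gamma+4K\gamma)n$. Take $\gamma=\sqrt{\varepsilon/(4K)}$. ∎

### C.2 Proof of Theorem 13

Define the residual $R(\theta)=\beta+(1-\gamma)T(\theta)-\theta$. Initially $\|R\|\le n$. The displacement $z$ of a step equals $R$ on the movers and is zero elsewhere. By Lemma 4(i), the new residual has norm at most

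$$\|R\|-\|z\|+(1-\gamma)\|z\|=\|R\|-\gamma\|z\|.$$

At the start of a round, $|R_i|$ is at most the size of the first move of $i$ in that round plus the total variation of $T_i$ before that move. Summing over $i$, the residual at the start is at most twice the total displacement in the round. So each round multiplies $\|R\|$ by at most $1-\gamma/2$.

The contraction $\theta\mapsto\beta+(1-\gamma)T(\theta)$ has a unique fixed point $\theta^\gamma$, and $\|\theta-\theta^\gamma\|\le\|R(\theta)\|/\gamma$. Since $L(\theta^\gamma)=\beta-\gamma T(\theta^\gamma)$, the limit $x(\theta^\gamma)$ respects the endowments, and $\theta^\gamma\in\Theta(\gamma\mathbf 1)$. After $t$ rounds,

$$\|x(\theta)-x^*\|\le\frac n\gamma e^{-\gamma t/2}+\sum_v\omega_v .$$

The first term is at most $\varepsilon n/2$. By Theorem 10, the second has expectation at most $4K\gamma n=\varepsilon n/2$. ∎

### C.3 Proof of Lemma 14

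All values $\beta_u\ge1$ give the same stable allocations, so we may restrict the two values of $\beta_u$ to $[0,1]$. Since $Y_u^r$ depends only on $b=\beta_{-u}$, we may also assume that $\beta_u$ has density $e^{-z}$.

**Step 1: expansion over paths.** Let

$$\Gamma(b)=\{\theta:\ L_{-u}(\theta)=b,\ L_u(\theta)\in[0,1]\}.$$

The values of $\theta_v$ on $\Gamma(b)$ form an interval. For $v=u$, this follows from the monotonicity of $h_u$. For $v\ne u$, suppose $\theta_v<t<\theta'_v$ with $\theta,\theta'\in\Gamma(b)$. The load of $v$ pinned at $t$ is at least $b_v$ when $\beta_u=L_u(\theta)$, and at most $b_v$ when $\beta_u=L_u(\theta')$. By continuity it equals $b_v$ at some value in between.

Let $\ell_v(b)$ be the length of the part of this interval inside $[0,1]$. By Lemma 3 and the argument of Theorem 10,

$$Y_u^r\le\sum_{v:\,d(u,v)\ge r}\ell_v(b).$$

We apply the area formula to $\theta\mapsto(L_{-u}(\theta),\theta_v)$. Up to sign, its Jacobian determinant is that of $M$ with row $u$ replaced by $\mathbf e_v^\top$. Group the permutations in this determinant by their cycle through $u$. This bounds its absolute value by $\sum_Qm(Q)Z_{V\setminus Q}$, summed over simple paths $Q$ from $u$ to $v$.

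For any such path we have $Y_u^0\le Y_Q^*:=\sum_e\mathrm{osc}_e^Q$, and $Y_Q^*$ depends only on the endowments outside $Q$. Also, the density of $\beta_u$ is at least $1/3$ on $[0,1]$. Hence

$$\mathbb E(Y_u^r)^2\le\mathbb E\,Y_u^0Y_u^r\le3\sum_Q\int\mathbf 1[0\le\theta_{\mathrm{end}(Q)}\le1]\;Y_Q^*\big(L_{V\setminus Q}(\theta)\big)\,m(Q)\,Z_{V\setminus Q}\,\rho(L(\theta))\,d\theta, \tag{6}$$

where $Q$ ranges over simple paths from $u$ with at least $r$ links.

**Step 2: conditioning on a path.** Fix $\theta_Q=a$. This fixes $m(Q)$ and the indicator. We may assume $a\ge0$, since otherwise some load is negative and $\rho$ vanishes. By (5), the remaining integral is

$$\int Y_Q^*(b)\,\rho\big(H_Q(a,b),b\big)\,db,$$

where $b$ now denotes the endowments outside $Q$.

The weight $\rho(H_Q(a,b),b)$ is positive on the orthant because $H_Q\ge0$. It is integrable because each marginal density is at most $\lambda$. By Lemma 4(ii), its logarithm is $2\lambda$-Lipschitz. After normalization it is therefore a $2\lambda$-smooth density. Corollary 11 lets us replace $Y_Q^*$ in (6) by $C(k+1)$, where $k$ is the number of links of $Q$. We obtain

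$$\mathbb E(Y_u^r)^2\le3C\sum_{k\ge r}(k+1)B_k,$$

where

$$B_k=\sum_{Q\text{ from }u\text{ with }k\text{ links}}\int\mathbf 1[0\le\theta_{\mathrm{end}(Q)}\le1]\,m(Q)\,Z_{V\setminus Q}\,\rho(L(\theta))\,d\theta .$$

**Step 3: long paths are rare.** Define $A_k$ like $B_k$, but with the indicator $\mathbf 1[\theta_{\mathrm{end}(Q)}>1]$. Lemma 5(iii) with $A=V$ gives $\sum_kA_k\le1$.

Add one to $\theta_{\mathrm{end}(Q)}$. This decreases neither $m(Q)$ nor $Z_{V\setminus Q}$, and it raises the coordinates of $L$ by at most two in total. Therefore

$$B_k\le e^{2\lambda}A_k .$$

Next, group the paths with more than $k$ links by their first $k$ links. Call this prefix $Q$ and its end $v$. Apply Lemma 5(iii) with $A=V\setminus Q$ to each possible next vertex $j$. Since $\sum_{j\in\mathcal N_v}m_{vj}\le\mathbf 1[0\le\theta_v\le1]$, we get

$$\sum_{l>k}A_l\le B_k .$$

The tails $\tau_k=\sum_{l\ge k}A_l$ thus satisfy $\tau_{k+1}\le e^{2\lambda}(\tau_k-\tau_{k+1})$. It follows that

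$$B_k\le e^{2\lambda}\tau_k\le e^{2\lambda}\,(1+e^{-2\lambda})^{-k},$$

which proves the lemma. ∎

### C.4 Proof of Theorem 15

Constants below depend only on $\lambda,\Delta,\kappa$. For $e=ij$ put $W_e=U_{ij}+U_{ji}$, a nondecreasing 2-Lipschitz function. Write $\nabla_uF=F-\mathbb E[F\mid\beta_{-u}]$.

The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_u\mathbb E(\nabla_uF)^2$. Since $|\nabla_uW|\le2Y_u^0$, Lemma 14 gives $\operatorname{Var}W\le Cn$.

**Variance lower bound.** Let $p_v=\sum_{e\ni v}W_e(c_e)\le2$. Then $\sum_vp_v\ge2\kappa n$. By convexity and a proper coloring with $\Delta+1$ colors, some independent set $I$ has $\sum_{v\in I}p_v^3\ge8\kappa^3n/(\Delta+1)$.

Let $J\subseteq I$ consist of the players whose neighbors all have endowment at least one. Smoothness gives $\Pr[\beta_i\ge1]\ge e^{-\lambda}$, so $\Pr[v\in J]\ge e^{-\lambda\Delta}$ for each $v\in I$.

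Condition on the endowments outside $I$, which determine $J$, and then on those in $I\setminus J$. The neighbors of $J$ request every cap regardless of $\beta_J$. So $W$ is a constant plus a sum, over $v\in J$, of the independent terms

$$\psi_v(\beta_v)=\sum_jW_{vj}\big(g_{vj}(\beta_v)\big).$$

Each $\psi_v$ is 2-Lipschitz, vanishes at $0$, and equals $p_v$ on $[1,\infty)$. By the median assumption, the density of $\beta_v$ is at least $e^{-\lambda}/2$ on $[0,1]$. Hence $\Pr[\psi_v\le p_v/2]\ge e^{-\lambda}p_v/8$, while $\Pr[\psi_v=p_v]\ge e^{-\lambda}$. This gives $\operatorname{Var}\psi_v\ge e^{-2\lambda}p_v^3/32$. Averaging the conditional variance yields $\operatorname{Var}W\ge n/C$.

**Local approximation.** Take integers $R>r\ge1$. A ball of radius $r$ contains at most $N_r=(\Delta+1)^r$ players. Number the players $1,\dots,n$, and define

$$W^u=\sum_{e:\,d(u,e)<r}W_e(x_e^*),\qquad \tilde W^u=\mathbb E\big[W^u\mid\beta_v:\ d(u,v)\le R\big],\qquad X_u=\mathbb E\big[\nabla_u\tilde W^u\mid\beta_1,\dots,\beta_u\big].$$

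The $X_u$ are martingale differences with $|X_u|\le2N_r$. Each depends only on endowments within distance $R$ of $u$. We also have $W-\mathbb EW=\sum_u\mathbb E[\nabla_uW\mid\beta_1,\dots,\beta_u]$. Orthogonality of martingale differences gives

$$\mathbb E\Big(W-\mathbb EW-\sum_uX_u\Big)^2\le2\sum_u\mathbb E\big(\nabla_u(W-W^u)\big)^2+2\sum_u\mathbb E\big(W^u-\tilde W^u\big)^2 .$$

By Lemma 14, the first sum is at most $4\sum_u\mathbb E(Y_u^r)^2\le Cne^{-\alpha r}$. By the conditional Efron–Stein inequality, the second is at most

$$\sum_v\ \sum_{u:\,d(u,v)>R}\mathbb E(\nabla_vW^u)^2 .$$

Fix $v$ and resample $\beta_v$. Each link appears in at most $N_r$ of the sums $W^u$. When $d(u,v)>R$, the links in $W^u$ are at distance at least $R-r$ from $v$. So the absolute changes of these $W^u$ total at most $2N_rY_v^{R-r}$. The second sum is therefore at most $CnN_r^2e^{-\alpha(R-r)}$. Taking $R$ to be a large constant multiple of $r$ gives

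$$\mathbb E\Big(W-\mathbb EW-\sum_uX_u\Big)^2\le Cne^{-\alpha r}. \tag{7}$$

**Normal approximation.** We use the following bound (Ross, 2011, Section 3.2). If centered variables $X_u$ have a dependency graph with degrees below $D$, and $\tau^2=\operatorname{Var}\sum_uX_u$, then for an absolute constant $C_0$,

$$d_{\rm Wass}\Big(\frac1\tau\sum_uX_u,\ N(0,1)\Big)\le C_0\Big(\frac{D^2}{\tau^3}\sum_u\mathbb E|X_u|^3+\frac{D^{3/2}}{\tau^2}\Big(\sum_u\mathbb EX_u^4\Big)^{1/2}\Big).$$

Here we may take $D=N_{2R}$. By (7) and the variance lower bound, $\tau^2\ge n/C$ once $r$ exceeds a constant. The right side is then at most $e^{Cr}/\sqrt n$.

By (7) again, the standardized versions of $W$ and $\sum_uX_u$ differ by at most $Ce^{-\alpha r/2}$ in $L^2$. Choose $r$ to be a small constant multiple of $\log n$, rounded up. Both errors are then bounded by a constant times a negative power of $n$. Bounded values of $n$ are covered by enlarging $C$. ∎
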